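# Merging very small samples for semiparametric density estimation

Claude

*Autonomous unpublished manuscript*

**Summary.** Under the density ratio model, pooling samples lowers the variance of a kernel density estimator. We ask how small the samples may be when there are many of them and each has its own unknown tilt. The observations lie in a $p$-dimensional cube, and the log-ratios are polynomials of degree at most $d$ with bounded coefficients. The reference density is bounded away from zero and infinity, and is singled out by prescribing its moments up to order $d$. The threshold depends on $d$ alone, whatever $p$ may be. With $d+1$ observations per sample and a polynomially decreasing bandwidth, an explicit estimator has asymptotically the mean integrated square error of the estimator that knows every tilt. With one observation per sample no uniformly consistent estimator exists. With $k$ observations, $2\le k\le d$, the minimax $L_2$-risk over Lipschitz densities tends to zero, but only logarithmically in the total sample size $n$. For $k=d$ it is $(\log n)^{-d/2}$ up to powers of $\log\log n$. For quadratic tilts observed in pairs its exact order is $\log\log n/\log n$.

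*Keywords:* Biased sampling; Density ratio model; Incidental parameters; Kernel estimator; Minimax rate; Power sums

## 1. Introduction

Suppose that $m$ independent samples $x_{i1},\dots,x_{in_i}$, $i=1,\dots,m$, of total size $n$, are drawn from densities on $\mathcal X=[0,1]^p$ which satisfy

$$g_i(x)=w_i(x)\,g(x),\qquad w_i(x)=\exp\{\alpha_i+\beta_i'T(x)\}. \tag{1}$$

The vector $T(x)$ lists the monomials of degrees $1,\dots,d$, and $g$ is unspecified. The case $d=1$ arises from logistic regression under retrospective sampling (Anderson, 1979; Qin, 1998). The case $d=2$ includes truncated normal populations with unequal means and covariances.

Put $\bar w=\sum_i(n_i/n)w_i$, so that $\bar g=\bar wg$ is the pooled density. If the tilts were known, $g$ could be estimated by

$$\tilde g(x)=\frac1n\sum_{i=1}^m\sum_{j=1}^{n_i}\frac{K_h(x-x_{ij})}{\bar w(x_{ij})},\qquad K_h(x)=h^{-p}K(x/h). \tag{2}$$

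This estimator has mean $K_h*g$ and integrated variance

$$\frac{\int K^2}{nh^p}\int\frac{g^2}{\bar g}+O(n^{-1}). \tag{3}$$

For a fixed number of large samples, Fokianos (2004) showed that smoothing the empirical likelihood estimator is asymptotically equivalent to using (2), and derived from (3) the gain due to merging. See also Cheng and Chu (2004) and, for multivariate data, Voulgaraki *et al.* (2012).

Expression (3) involves the design only through $n$ and $\bar g$. It does not distinguish two samples of size 1500 from a thousand samples of size 3. Its derivation does, because every $\beta_i$ has to be estimated accurately. How small can the samples be before the gain is lost, and what remains when they are smaller still?

For $p=1$, conditioning on $\sum_jT(x_{ij})$ in the manner of Andersen (1970) suggests that $d+1$ observations are needed, since $d$ power sums determine $d$ points. That reasoning misleads in two ways. First, it suggests that the required size grows with the dimension, as the number $\binom{p+d}{d}-1$ of parameters per sample does. We show that $d+1$ observations suffice for every $p$, even when the sufficient statistic determines the whole sample. Second, it suggests that smaller samples are useless. We show that pairs permit consistent estimation for every $d$ if the tilts are bounded, and we study the rate.

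Recent work on efficiency under model (1) allows very unequal sample sizes (Zhang and Chen, 2023; Chen, 2026), but keeps $m$ fixed and at least one sample large. Qiu *et al.* (2020) fit densities to small samples within an exponential family learned from training subpopulations. In our setting no sample need be large, so the $\beta_i$ are incidental parameters in the sense of Neyman and Scott (1948). We know of no published rates for this setting. The ideas that we borrow are credited where they are used.

Section 2 treats the estimation of $\bar w$, Section 3 contains the two main theorems and Section 4 gives examples. The longer proofs are in Appendix A.

## 2. Inference

Throughout, $|\cdot|$ is the maximum norm and $\|\cdot\|$ is the $L_2$-norm. We assume that, for a fixed $b>0$,

(A) $|\log g|\le b$ on $\mathcal X$, and $|\beta_i|\le b$ for all $i$.

The $\alpha_i$ are then bounded too. Positive constants $c$ and $C$ may change from line to line. They depend only on $p$, $d$, $b$ and the kernel, and in particular not on $m$. All bounds are for large $n$.

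Let $\psi=\log\bar w$. A polynomial of degree $d$ can be moved freely between $\log g$ and the tilts. We therefore aim at $\psi$ minus its Taylor polynomial of degree $d$ at the origin, which is

$$\psi_*(x)=\frac1{d!}\int_0^1(1-t)^d\,\frac{\partial^{d+1}\psi(tx)}{\partial t^{d+1}}\,\mathrm dt. \tag{4}$$

Fix $k\le d+1$ with $k\le\min_in_i$. Compare $k$ observations from one sample with $k$ independent observations from the pool. The ratio of their densities is

$$R(x_1,\dots,x_k)=\frac{\sum_i(n_i/n)\prod_jg_i(x_j)}{\prod_j\bar g(x_j)}=\frac{\Lambda\{\sum_jT(x_j)\}}{\prod_j\bar w(x_j)}, \tag{5}$$

where $\Lambda(s)=\sum_i(n_i/n)\exp(k\alpha_i+\beta_i's)$. The density $g$ has cancelled, so $R$ is analytic however rough $g$ may be.

We estimate $R$ by least squares, following the idea of Kanamori *et al.* (2009). Let $\phi(x)$ be an orthonormal basis of the polynomials on $\mathcal X$ of degree at most $\lceil\log^2n\rceil$ in each co-ordinate. Put

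$$\hat\Gamma=n^{-1}\sum_{i,j}\phi(x_{ij})\phi(x_{ij})',\qquad \hat H(x,y)=\phi(x)'\hat\Gamma^{-1}\phi(y).$$

Form $q_i=\lfloor n_i/k\rfloor$ disjoint $k$-tuples from sample $i$, and set

$$\hat R(x_1,\dots,x_k)=\sum_{i=1}^m\frac{n_i}{nq_i}\sum_{(y_1,\dots,y_k)}\ \prod_{j=1}^k\hat H(x_j,y_j), \tag{6}$$

where the inner sum runs over the tuples of sample $i$.

**Lemma 1.** Under condition (A), with probability at least $1-n^{-2}$, the function $\hat R-R$ and its partial derivatives up to order $d+1$ are bounded on $\mathcal X^k$ by $Cn^{-1/2}\log^Cn$.

It remains to separate the denominator of (5) from the numerator. For $k=d+1$ this can be done explicitly by using collinear tuples. Such tuples may have probability zero, but lemma 1 controls $R$ on them all the same.

**Lemma 2.** Let $k=d+1$, $\omega=\exp(2\pi\mathrm i/k)$ and $\mathcal D=\sum_{j=1}^k\omega^j\,\partial/\partial t_j$. Then

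$$\psi_*(x)=-\frac1{k!}\int_0^1(1-t)^d\,\big[\mathcal D^k\log R(t_1x,\dots,t_kx)\big]_{t_1=\dots=t_k=t}\,\mathrm dt. \tag{7}$$

*Proof.* Put $t_j=t+y\omega^j$ with $y$ small and complex. For $r\le d$ we have $\sum_jt_j^r=kt^r$, so $\sum_jT(t_jx)$ does not depend on $y$. Differentiating the logarithm of (5) $k$ times at $y=0$ shows that the bracket equals $-k\,\partial^k\psi(tx)/\partial t^k$. Now use (4). ∎

Differentiating along a level set of the sufficient statistic is the device behind the theorem of Koopman (1936). For $k\le d$ the level sets are finite and another argument is needed. For $2\le k\le d$ define

$$u=d-k+2,\qquad v=\min(d,\,2\lceil u/2\rceil).$$

**Lemma 3.** Let $2\le k\le d$. Suppose that two systems of coefficients $(\alpha_i,\beta_i)$, bounded by $C$, give ratios $R_0$ and $R_1$ with $\sup|R_1-R_0|\le n^{-1/3}$. Then the corresponding functions (4) satisfy

$$\sup_{\mathcal X}|\psi_{1*}-\psi_{0*}|\le C(\log\log n)^C(\log n)^{-k/v}.$$

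If $d=2$, the right-hand side can be replaced by $C\log\log n/\log n$.

*Remark 1.* The mechanism is easiest to see when $p=1$, $k=2$ and $R_1=R_0$. Put $f=\psi_1-\psi_0$ and continue (5) to the pair $(z,\bar z)$. This gives

$$|\exp f(z)|^2=(\Lambda_1/\Lambda_0)\{T(z)+T(\bar z)\}.$$

The argument on the right is real, so the ratio is positive and its logarithm is $O(1+|z|^d)$. Hence $f$ is entire and is a polynomial of degree at most $d$. This use of positivity goes back to Cramér's theorem on normal components, whose stability is also logarithmic (Linnik and Ostrovskii, 1977).

We can now define an estimator $\hat\psi$ of $\psi_*$.

(a) If all $n_i\ge d+1$, take the real part of (7) with $\hat R$ in place of $R$.

(b) If all $n_i=k$ with $2\le k\le d$, minimize $\sup|R-\hat R|$ over a compact cube of coefficients $(\alpha_i,\beta_i)$ that contains all those allowed by (A). Evaluate (4) at the minimizer.

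Set $\hat\psi=0$ whenever these expressions are undefined.

## 3. Combined density estimators

The data cannot reveal which member of the family $\{g\exp(\alpha+\beta'T)\}$ is the reference. We single it out by $\tau=\int Tg$. Suppose that a statistic $\hat\tau$ satisfies $|\hat\tau-\tau|\le\eta_n$ with probability at least $1-n^{-2}$, where $\eta_n\to0$. There are three natural cases:

(a) $\tau$ is prescribed, and $\eta_n=0$;

(b) $g$ is the member with the same moments as $\bar g$, $\hat\tau$ is the pooled mean of $T$, and $\eta_n^2=C\log n/n$;

(c) $g=g_l$ with $n_l/\log n\to\infty$, $\hat\tau$ is the mean of $T$ in sample $l$, and $\eta_n^2=C\log n/n_l$.

Let $K$ be integrable and square integrable with $\int K=1$, and let $nh^p\ge1$. Define

$$\hat g(x)=\sum_{i,j}\hat p_{ij}K_h(x-x_{ij}),\qquad \hat p_{ij}=\frac1n\exp\{\hat\gamma_0+\hat\gamma_1'T(x_{ij})-\hat\psi(x_{ij})\}. \tag{8}$$

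The coefficients solve $\sum\hat p_{ij}=1$ and $\sum\hat p_{ij}T(x_{ij})=\hat\tau$, in the spirit of the moment matching of Efron and Tibshirani (1996). If there is no solution, put $\hat p_{ij}=1/n$. When $K\ge0$, estimator (8) is a probability density.

**Theorem 1.** Assume condition (A) and $n_i\ge d+1$ for all $i$. Then, for any $m$,

$$E\|\hat g-\tilde g\|^2\le C(n^{-1}\log^Cn+\eta_n^2).$$

In particular, if $h\le n^{-\varepsilon}$ for some fixed $\varepsilon>0$ and $nh^p\eta_n^2\to0$, then

$$E\|\hat g-g\|^2\big/E\|\tilde g-g\|^2\to1.$$

Thus nothing is lost to first order by not knowing the tilts, although individual tilts may not be estimable. No smoothness of $g$ is required.

To describe smaller samples, let all $n_i=k$ and define

$$r_n(k)=\inf\,\sup E\|\check g-g\|.$$

The supremum is over all models which satisfy (A) and in which $\log g$ has Lipschitz constant at most $b$. The infimum is over all estimators $\check g$, which may use $\tau$. For $k>d$, theorem 1 makes $r_n(k)$ smaller than a negative power of $n$.

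**Theorem 2.** For every dimension $p$ the following statements hold.

(a) $r_n(1)\ge c$.

(b) For $2\le k\le d$,

$$c\left(\frac{\log\log n}{\log n}\right)^{d/u}\le r_n(k)\le\frac{C(\log\log n)^C}{(\log n)^{k/v}}.$$

In particular, $r_n(d)=(\log n)^{-d/2}$ up to powers of $\log\log n$.

(c) For $d=2$,

$$c\,\frac{\log\log n}{\log n}\le r_n(2)\le C\,\frac{\log\log n}{\log n}.$$

The upper bounds are attained by estimator (8).

*Remark 2.* The lower bound in (b) uses analytic densities that tend to the uniform density together with all their derivatives. Assuming more smoothness therefore does not improve it. The bound on the tilts is essential: without it, $r_n(k)$ does not tend to zero for any $k\le d$ (see Appendix A.6).

## 4. Applications

### 4.1. Quadratic tilts

For $d=2$, the model used in the simulations of Fokianos (2004), the results give a complete classification on the cube. It is the same in every dimension.

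| Observations per sample | Behaviour |
|---|---|
| 1 | No uniformly consistent estimator |
| 2 | Minimax risk of order $\log\log n/\log n$ |
| 3 or more | Same first-order risk as with known tilts |

Suppose that $g$ is twice continuously differentiable, $K$ is a compactly supported second-order kernel and $h\asymp n^{-1/(4+p)}$. With triples and a prescribed $\tau$, the risk on a compact subset of the interior of $\mathcal X$ is then of the usual order $n^{-2/(4+p)}$.

### 4.2. Designs in which likelihood methods fail

Take $p=10$. A quadratic tilt has 65 parameters and a cubic tilt has 285, yet theorem 1 needs only three and four observations per sample respectively.

Empirical likelihood is not available here. Suppose that $d\ge2$, $m\ge2$ and all $n_i\le p$. Almost surely the affine hull of each sample contains no other observation. Tilt the pooled empirical distribution by $\exp(-\lambda\ell_i)$, where $\ell_i$ is the squared distance to the $i$th hull. As $\lambda\to\infty$, the empirical likelihood approaches its upper bound $\prod_in_i^{-n_i}$. No finite tilt attains that bound, so there is no maximizer.

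Conditional likelihood fails as well when $d\ge3$ and $2\le n_i\le p+1$. The vectors $(1,x_{ij}')'$ of one sample are then almost surely linearly independent. By the uniqueness theorem of Kruskal (1977), they are determined up to order by the sum of their third tensor powers. The sufficient statistic therefore determines the sample, and conditioning on it leaves no information.

## 5. Outlook

For bounded polynomial tilts on a cube, the full gain from merging survives down to $d+1$ observations per sample. Consistency survives down to two. For $2\le k<d$ the two exponents in theorem 2 differ, and we have not determined the true one. For $k=d\ge3$ the power of $\log\log n$ is also open.

The results are asymptotic. Formula (7) uses derivatives of order $d+1$, so the constants may be large, and we have not examined finite sample performance. Unbounded supports and non-polynomial tilts are not covered.

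## Appendix A

Both $\Lambda$ and $\bar w$, the latter as a function of $T$, have the form $\int\exp(\beta's)\,\pi(\mathrm d\beta)$. Here $\pi$ is a positive measure with mass in $[1/B,B]$, carried by $\sum_r|\beta_r|\le B$, for a constant $B$. Such a transform is entire, and it and its gradient are bounded by $C\exp(C|s|)$. In the tube $|\operatorname{Im}s|\le1/B$ we have $\operatorname{Re}\Lambda(s)\ge\cos(1)\,\Lambda(\operatorname{Re}s)$, and hence

$$|\Lambda(s)|\ge c\exp(-C|s|),\qquad|\nabla\log\Lambda(s)|\le C. \tag{9}$$

It follows that $\psi$ and $\log R$ are holomorphic and bounded on fixed complex neighbourhoods of $\mathcal X$ and $\mathcal X^k$. For the two-constants and three-circles theorems used below, see Ransford (1995).

### A.1. Proof of lemma 1

Let $J=\lceil\log^2n\rceil$. The matrix $\Gamma=E\hat\Gamma=\int\phi\phi'\bar g$ has its eigenvalues in $[c,C]$. The length of $\phi$, and its derivatives up to order $d+1$, are bounded by $J^C$.

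The tuples in (6) are independent and have weights at most $2k/n$. Apply Hoeffding's inequality to the entries of $\hat\Gamma$ and of the weighted average of $\phi(y_1)\otimes\dots\otimes\phi(y_k)$. With probability at least $1-n^{-2}$, all of them are within $J^C(\log n/n)^{1/2}$ of their expectations. A bound of the same form then holds for $\hat R-R_J$ and its derivatives, where $R_J$ is obtained by substituting these expectations in (6).

By (5), $R_J$ is the orthogonal projection of $R$, in $L_2(\bar g^{\otimes k})$, on the polynomials of co-ordinate degree at most $J$. Since $R$ is holomorphic and bounded on a fixed neighbourhood, some such polynomial $R^\circ$ approximates it, with its derivatives up to order $d+1$, to within $C\mathrm e^{-cJ}$. Then $\|R_J-R^\circ\|\le C\mathrm e^{-cJ}$, so the derivatives of $R_J-R^\circ$ are at most $J^C\mathrm e^{-cJ}$. This is negligible. ∎

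### A.2. Proof of theorem 1

We first show the following. If $\sup|\hat\psi-\psi_*|\le\delta_n\to0$ with probability at least $1-n^{-2}$, then

$$E\|\hat g-\tilde g\|^2\le C\epsilon_n^2,\qquad\epsilon_n=\delta_n+\eta_n+(\log n/n)^{1/2}. \tag{10}$$

Write $\bar T=(1,T')'$ and $1/\bar w=\exp(\gamma'\bar T-\psi_*)$, where $\gamma$ is bounded. The equations for $\hat\gamma$ say that it minimizes the convex function

$$a\mapsto n^{-1}\sum_{i,j}\exp\{a'\bar T(x_{ij})-\hat\psi(x_{ij})\}-a'(1,\hat\tau')'.$$

The mean of $n^{-1}\sum\bar T(x_{ij})/\bar w(x_{ij})$ is $(1,\tau')'$. By Hoeffding's inequality, with probability at least $1-Cn^{-2}$, the gradient at $\gamma$ is $O(\epsilon_n)$ and the Hessian exceeds $cI$ on the unit ball around $\gamma$. On this event $\hat\gamma=\gamma+O(\epsilon_n)$. Hence $n\hat p_{ij}\bar w(x_{ij})=1+O(\epsilon_n)$ uniformly, and

$$|\hat g(x)-\tilde g(x)|\le C\epsilon_n\,n^{-1}\sum_{i,j}|K_h(x-x_{ij})|.$$

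The last average has expected squared norm at most $C\{1+(nh^p)^{-1}\}\le C$. Off the event, $\|\hat g-\tilde g\|^2\le Ch^{-p}\le Cn$. This proves (10).

Since $R\ge c$, lemmas 1 and 2 allow $\delta_n=Cn^{-1/2}\log^Cn$, which gives the first assertion. The second follows from (3), because $\int g^2/\bar g\ge1$. ∎

### A.3. Power sums

For a tuple $\mathbf z$ of complex numbers put $S_r(\mathbf z)=\sum_jz_j^r$ and $S=(S_1,\dots,S_d)'$. Call $\mathbf z$ *self-conjugate* if conjugation permutes its entries. Its power sums are then real.

**Lemma 4.**

(a) Suppose that $\nu$ consecutive power sums of positive order of a non-zero tuple vanish. Then the tuple has more than $\nu$ distinct non-zero entries.

(b) Let $a\ge1$ be odd. Every real vector $(s_a,\dots,s_{a+\nu-1})$ is the vector of power sums of those orders of a self-conjugate $\nu$-tuple with entries $O(\max_r|s_r|^{1/r})$.

(c) Let $2\le k\le d$, and let $\mathcal Z$ be the set of non-zero self-conjugate $k$-tuples with $S_u=\dots=S_d=0$. Then $\mathcal Z$ is not empty, and each member has distinct non-zero entries. The entries of all members lie on finitely many real lines through the origin.

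*Proof.* Part (a) follows from the Vandermonde determinant. By (a) and homogeneity, every $\nu$-tuple satisfies $|\mathbf z|\le C\max_{a\le r<a+\nu}|S_r|^{1/r}$.

Self-conjugate $\nu$-tuples correspond to real values of the elementary symmetric functions $e_1,\dots,e_\nu$. The map $e\mapsto(S_a,\dots,S_{a+\nu-1})$ is therefore a proper polynomial map of $\mathbb R^\nu$ to itself. Dividing two Vandermonde determinants shows that its Jacobian is a non-zero constant times $e_\nu^{a-1}$. This does not change sign, so the map has non-zero degree and is onto. This proves (b).

For (c), note that there are $k-1$ vanishing sums. Apply (b) with $\nu=k$ and with $a$ equal to whichever of $u-1$ and $u$ is odd, giving the remaining sum the value 1. Thus $\mathcal Z$ is not empty, and (a) shows that the entries are distinct and non-zero.

By (a) again, the projective variety $S_u=\dots=S_d=0$ misses the hypersurface $S_{d+1}=0$, so it is finite. On each of the corresponding complex lines $\{\lambda\mathbf z\}$, the requirement that $\lambda^{d+1}S_{d+1}(\mathbf z)$ be real leaves finitely many arguments for $\lambda$. ∎

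### A.4. Proof of lemma 3

Fix $x\in\mathcal X$ and restrict all functions to the segment $\{tx:0\le t\le1\}$. The tilts become polynomials in $t$ with bounded coefficients, so we may take $p=1$. Put $f=\psi_1-\psi_0$ and $\Phi=\log\Lambda_1-\log\Lambda_0$. By (4) it suffices to bound $f^{(d+1)}$ on $[0,1]$.

For a $k$-tuple $\mathbf z$ with $S(\mathbf z)$ in the tube, define

$$P_{\mathbf z}(y)=\sum_{r=1}^dr\,\frac{\partial\Phi}{\partial s_r}\{S(\mathbf z)\}\,y^{r-1}.$$

By (9) the coefficients are bounded. They are symmetric in $\mathbf z$, and they are real when $\mathbf z$ is self-conjugate.

The function $\Phi\{S(\mathbf z)\}-\sum_jf(z_j)$ equals $\log(R_1/R_0)$. It is $O(n^{-1/3})$ on $[0,1]^k$ and bounded on a fixed complex neighbourhood. Apply the two-constants theorem to each variable in turn, and then differentiate in $z_1$. For a fixed complex neighbourhood $\Omega$ of $[0,1]$ we obtain

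$$P_{\mathbf z}(z_1)=f'(z_1)+O(n^{-c}),\qquad\mathbf z\in\Omega^k. \tag{11}$$

*Step 1: continuation.* Let $N=c_1\log n/\log\log n$, where $c_1$ is small. Call $\mathbf z$ *admissible* if $|\mathbf z|\le N$, $|S(\mathbf z)|\le N$ and $S(\mathbf z)$ lies in the tube. We claim that admissible tuples $\mathbf z$ and $\mathbf y$ with $y_1=z_1$ satisfy

$$|P_{\mathbf z}(z_1)-P_{\mathbf y}(z_1)|\le\mathrm e^{-N}. \tag{12}$$

The function

$$\Delta(t)=\{P_{t\mathbf z}(tz_1)-P_{t\mathbf y}(tz_1)\}\,(\Lambda_0\Lambda_1)\{S(t\mathbf z)\}\,(\Lambda_0\Lambda_1)\{S(t\mathbf y)\}$$

extends to an entire function, because the denominators have been cleared. It is $O(n^{-c})$ for $|t|\le c/N$, by (11). It is at most $\mathrm e^{CN}$ for $|t|\le2$, since there $|S(t\mathbf z)|\le2^dN$ and likewise for $\mathbf y$. The three-circles theorem gives

$$\log|\Delta(1)|\le CN-c\log n/\log N.$$

By (9), the four transforms at $t=1$ have a product of modulus at least $\mathrm e^{-CN}$. Inequality (12) follows when $c_1$ is small enough.

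*Step 2: a holomorphic substitute for $f'$.* Let $\rho=c_2N^{1/v}$, where $c_2$ is small. Every $z$ with $|z|\le3\rho$ is the first entry of a self-conjugate $k$-tuple with entries $O(\rho)$ and with $S_r=0$ for $v<r\le d$. If $v=d$, take $(z,\bar z,0,\dots,0)$. Otherwise $v+1$ is odd and $d-v\le k-2$. Lemma 4(b) then supplies $d-v$ further entries which cancel $z^r+\bar z^r$ for $v<r\le d$, and we fill up with zeros.

Such a tuple has $|S|\le C\rho^v\le N/2$. It remains admissible when its first entry is moved by at most $N^{-d}$. As that entry moves, $P_{\mathbf z}(z_1)$ is a holomorphic function on a disc of radius $N^{-d}$. By (12), these functions agree to within $\mathrm e^{-N}$ on overlapping discs.

Glue finitely many of them by a smooth partition of unity with bounded overlap and gradients $O(N^d)$. The result is a function $A$ on $|z|\le2\rho$ with $\partial A/\partial\bar z=O(N^d\mathrm e^{-N})$. Let $G$ be the Cauchy integral of $A$ over $|z|=2\rho$. The Cauchy–Pompeiu formula and (12) give

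$$|G(z_j)-P_{\mathbf z}(z_j)|\le\mathrm e^{-N/2}\quad\text{whenever }\mathbf z\text{ is admissible and }|z_j|<2\rho. \tag{13}$$

In particular $|G(z)|\le C(1+|z|)^{d-1}$. Taking $\mathbf z=(z,0,\dots,0)$ in (11) and (13) shows that $G-f'=O(\mathrm e^{-N/2})$ on a fixed neighbourhood of $[0,1]$. By Cauchy's estimate it remains only to bound $G^{(d)}$ on $[0,1]$.

*Step 3: the case $d=2$.* Here $k=v=2$. For $|z|=\rho$, apply (13) to $(z,\bar z)$. It shows that $G(z)$ is within $\mathrm e^{-N/2}$ of $\lambda_0+\lambda_1z$, where $\lambda_0$ and $\lambda_1$ depend on $z$ but are real and bounded.

The holomorphic function $F(z)=\{G(z)-G(0)\}/z$ therefore has imaginary part $O(1/\rho)$ on the circle. By the Borel–Carathéodory inequality, $F-F(0)=O(1/\rho)$ for $|z|\le\rho/2$. So $G$ differs there from a linear function by $O(1)$. Hence $G''=O(\rho^{-2})=O(1/N)$ on $[0,1]$.

*Step 4: the general case.* Write $G(z)=\sum_ra_rz^r$, so that $|a_r|\le C\rho^{d-1-r}$. The terms with $r\ge d+k$ contribute $O(\rho^{-k})$ to $G^{(d)}$ on $[0,1]$.

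Fix $\mathbf y\in\mathcal Z$ and let $\mathbf y^r$ denote its entrywise power. Any $k$ consecutive powers form a basis of $\mathbb C^k$. Let $\ell_{d-k},\dots,\ell_{d-1}$ be the basis dual to $\mathbf y^{d-k},\dots,\mathbf y^{d-1}$, and put

$$\varphi_i(t)=\ell_i\{G(ty_1),\dots,G(ty_k)\}=\sum_ra_r\,\ell_i(\mathbf y^r)\,t^r.$$

On the disc $|t|\le c\rho$ we have $\varphi_i=O(\rho^{d-1})$. For real $t$ in this disc the tuple $t\mathbf y$ is admissible, because $u\le v$. Hence (13) gives $\varphi_i(t)=O(\rho^i)$ on the real diameter.

In each half-disc, the harmonic measure of the semicircle seen from $t$ is $O(|t|/\rho)$. The two-constants theorem therefore extends the bound $O(\rho^i)$ to all complex $t$ with $|t|\le c\rho/\log\rho$. Consequently

$$|a_r\,\ell_i(\mathbf y^r)|\le C\rho^{i-r}\log^r\rho,\qquad d\le r<d+k.$$

For each such $r$ there is an $i\le r-k$ with $\ell_i(\mathbf y^r)\ne0$. Otherwise $\mathbf y^r$ would be a combination of $\mathbf y^{r-k+1},\dots,\mathbf y^{d-1}$, contradicting the independence of $k$ consecutive powers. Thus $G^{(d)}=O(\rho^{-k}\log^{2d}\rho)$ on $[0,1]$. Since $\rho\asymp N^{1/v}$, the lemma follows. ∎

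### A.5. Proof of the upper bounds in theorem 2

By lemma 1, with probability at least $1-n^{-2}$ the fitted ratio is within $n^{-1/3}$ of the true one. So (10) holds with $\eta_n=0$ and with $\delta_n$ given by lemma 3. Take $K$ with compact support and $h=n^{-1/(p+1)}$. The squared bias of $\tilde g$, including the boundary contribution, is $O(h)$, and so is its integrated variance. Both are negligible beside $\delta_n^2$. ∎

### A.6. Proof of the lower bounds in theorem 2

All densities and tilts below depend on the first co-ordinate only, so we may take $p=1$. We repeatedly use a consequence of the implicit function theorem. If $\sup|\chi|$ is small, there is a polynomial $P$ of degree at most $d$, with coefficients $O(\sup|\chi|)$, such that $\exp(\chi+P)$ is a density with the same $\tau$ as the uniform density.

For part (a), take $g$ uniform and choose the tilts $\pm b_0x$ at random, with $b_0$ small. With suitable probabilities each observation has density proportional to $\cosh(b_0x)$. The same law arises from the reference density $\cosh(b_0x)\exp P(x)$ when all tilts equal $-P$ up to a constant. The two reference densities have the same $\tau$, and they differ because $\log\cosh$ is not a polynomial. This proves (a).

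Now let $2\le k\le d$. We construct two mixing distributions for the tilts whose Laplace transforms differ by a factor of product form. They are then made bounded by matching moments, a method used for lower bounds by Cai and Low (2011) and Wu and Yang (2016). Split each vector in $\mathbb R^d$ as $s=(s_-,s_+)$, where $s_-$ holds the co-ordinates $r<u$ and $s_+$ holds the other $k-1$.

*Step 1: a positive polynomial.* Choose $a\in\mathbb C$ with $|a|=1$ and $\operatorname{Re}(a^{d+1})\ne0$, such that $\bar a$ lies on none of the lines of lemma 4(c). For $s\in\mathbb R^d$ let $\mathbf z$ be the self-conjugate $k$-tuple with power sums $s_1,\dots,s_k$. With $D=2k\,d!$, define

$$Q(t,s)=\prod_{j=1}^k\{(t-az_j)(t-\bar az_j)\}^{d!}+\sum_{r=k+1}^d\{s_r-S_r(\mathbf z)\}^{D/r}.$$

This is a real polynomial in $(t,s)$. It is homogeneous of degree $D$ when $t$ has weight 1 and $s_r$ has weight $r$. The first term equals $|\prod_j(t-az_j)|^{2\,d!}$ and each exponent $D/r$ is even, so all terms are non-negative.

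Suppose that $s_+=0$ and $Q(t,s)=0$. Then $s=S(\mathbf z)$ and $z_j=t\bar a$ for some $j$. By lemma 4(c) and the choice of $a$, this forces $\mathbf z=0$ and $t=0$. Write $Q(s)=Q(1,s)$. Homogeneity gives

$$Q(s_-,0)\ge c\Big(1+\sum_{r<u}|s_r|^{1/r}\Big)^D. \tag{14}$$

Moreover $Q(0)=1$, and

$$Q\{S(\mathbf z)\}=\prod_jq(z_j),\qquad q(z)=\{(1-az)(1-\bar az)\}^{d!}.$$

*Step 2: two densities.* For a large constant $\sigma$, let $\kappa_1$ be the probability density on $\mathbb R^d$ proportional to

$$\prod_{r<u}\exp\Big(-\frac{\sigma}{1-\theta_r^2/\sigma^2}\Big)I(|\theta_r|<\sigma)\ \prod_{r\ge u}\operatorname{sech}(\theta_r/\sigma).$$

It is smooth. For $r<u$ put $\xi_r=-\partial_r\log\kappa_1$. Direct differentiation gives $|\partial_r^j\xi_r|\le C\sigma^{-1}(1+|\xi_r|)^{j+1}$ for $1\le j\le D$, with $C$ free of $\sigma$. Hence

$$(-\partial_r)^j\kappa_1=[\xi_r^j+O\{\sigma^{-1}(1+|\xi_r|)^j\}]\,\kappa_1,\qquad r<u.$$

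For $r\ge u$ and $j\ge1$ we have $\partial_r^j\kappa_1=O(\sigma^{-1})\kappa_1$. Define $\kappa_0=Q(-\partial)\kappa_1$. Every monomial of $Q$ has weighted degree at most $D$. So, by (14), we can fix $\sigma$ such that

$$\tfrac12Q(\xi_-,0)\,\kappa_1\le\kappa_0\le\tfrac32Q(\xi_-,0)\,\kappa_1. \tag{15}$$

Thus $\kappa_0\ge0$. Integration by parts gives

$$\int\mathrm e^{\theta's}\kappa_0(\theta)\,\mathrm d\theta=Q(s)\int\mathrm e^{\theta's}\kappa_1(\theta)\,\mathrm d\theta,\qquad|s_+|<1/\sigma. \tag{16}$$

Taking $s=0$ shows that $\kappa_0$ is a probability density. Let $\mu$ be the normalized product of the sech factors. By (15), under either density the conditional density of $\theta_+$ given $\theta_-$ lies between $\mu/3$ and $3\mu$.

*Step 3: bounded support.* Let $J=\lceil4\log n/\log\log n\rceil$ and $M=\lceil J^{1/u}\rceil$. Let $\Theta$ be a sum of $M$ independent draws from $\kappa_0$, or from $\kappa_1$. We claim that, for a constant $A$, some probability measure on the box

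$$|\theta_-|\le\sigma M,\qquad|\theta_+|\le AJ$$

has the same moments as $\Theta$ up to total degree $J$. By the separating hyperplane theorem, it suffices to show that $E\,P(\Theta)\ge0$ for every polynomial $P$ of degree at most $J$ which is non-negative on the box.

Condition on the $\theta_-$ parts of all the draws. Then $P$ becomes a polynomial in $\theta_+$, and $\Theta_+$ has a density $\nu$ between $3^{-M}\mu^{*M}$ and $3^M\mu^{*M}$. Since $M\le J$ and $\mu(\theta_+)\ge c\exp(-C|\theta_+|)$, it follows that

$$\nu\ge C^{-J}\ \text{ on }|\theta_+|\le J,\qquad\int\exp\{|\theta_+|/(2\sigma)\}\,\nu\le C^J. \tag{17}$$

Let $P_{\max}$ be the maximum of $P$ on $|\theta_+|\le J$. By Markov's polynomial inequality, $P\ge P_{\max}/2$ on a cube of side $c/J$ in that region. The integral of $P\nu$ over $|\theta_+|\le AJ$ is therefore at least $C^{-J}P_{\max}$.

For $|\theta_+|>J$, Chebyshev's growth bound along lines through the origin gives $|P|\le P_{\max}(2|\theta_+|/J)^J$. So the integral of $|P|\nu$ over $|\theta_+|>AJ$ is at most

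$$P_{\max}\,C^J\sup_{y\ge A}\{2y\exp(-y/2\sigma)\}^J.$$

For large $A$ this is smaller than the preceding lower bound, which proves the claim.

*Step 4: two indistinguishable models.* Put $\rho=A_1M$ and $\beta_r=\theta_r/\rho^r$, where $A_1$ is a large constant. Since $\rho^u\ge A_1J$, the box is mapped into $|\beta|\le b/2$. Let $\pi_0$ and $\pi_1$ be the images of the two measures from step 3, and let $\Lambda_0$ and $\Lambda_1$ be their Laplace transforms.

Fix $\mathbf x\in[0,1]^k$ and put $Y=\beta'S(\mathbf x)$. Then $E\exp(cJ|Y|)\le C^J$, both under the bounded measures and, by (17), under the laws of $\Theta$. The Taylor remainder of $\mathrm e^Y$ after degree $J$ is at most $(cJ)^{-J}\exp(cJ|Y|)$. Replacing the law of $\Theta$ by its bounded version thus changes $E\,\mathrm e^Y$ by at most $(C/J)^J\le n^{-3}$.

Now raise (16) to the power $M$ at $s=S(\mathbf x/\rho)$. We obtain

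$$\Lambda_0\{S(\mathbf x)\}=\Lambda_1\{S(\mathbf x)\}\prod_{j=1}^kU(x_j)+O(n^{-3}),\qquad U(x)=q(x/\rho)^M. \tag{18}$$

Here

$$\log U(x)=-2M\,d!\sum_{r\ge1}\frac{\operatorname{Re}(a^r)\,x^r}{r\rho^r}.$$

The terms of degree at most $d$ have coefficients $O(1/A_1)$. The remainder is $\chi(x)=\epsilon x^{d+1}\{1+O(1/\rho)\}$, where $|\epsilon|\asymp M\rho^{-d-1}\asymp J^{-d/u}$.

Let $g^{(0)}=1$, and let $g^{(1)}=\exp(\chi+P)$ be a density with the same $\tau$, where $P=O(|\epsilon|)$. Both belong to the class. Since $x^{d+1}$ is at a positive distance from the polynomials of degree $d$, we have $\|g^{(1)}-g^{(0)}\|\ge c|\epsilon|$.

In the first model, draw the $\beta_i$ independently from the law proportional to $\{\int\mathrm e^{\beta'T}\}^k\pi_0(\mathrm d\beta)$, and take $g_i\propto\exp(\beta_i'T)$. In the second, draw them from the law proportional to $\{\int U\mathrm e^{\beta'T}\}^k\pi_1(\mathrm d\beta)$, and take $g_i\propto U\exp(\beta_i'T)$. For large $A_1$, the latter densities are tilts of $g^{(1)}$ with coefficients at most $b$.

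The joint density of one sample is proportional to the left-hand side of (18) in the first model, and to the main term on the right in the second. Both expressions are bounded away from zero. The laws of the complete data are therefore within $O(n^{-2})$ in total variation. Le Cam's two-point argument gives $r_n(k)\ge cJ^{-d/u}$, which is the lower bound in (b) and (c). ∎

For remark 2, omit step 3, take $M=1$ and fix a large $\rho$. Then (18) holds without error, for mixing distributions with exponential tails. Two fixed and distinct reference densities with the same $\tau$ then produce identical laws for the data.
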